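# The largest selection bias after multiple hypothesis testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $m$ Gaussian effect estimates undergo a two-sided multiple test, and that we condition on $k$ given effects being significant. We determine how large the selection bias of a single estimate can be, over all effect sizes and correlation matrices. In standard errors, it is of order $k$ times the critical value that the test uses at step $mk^2/(m+k^2)$, with leading constant one when that critical value is large. The formula covers the Bonferroni, Holm, Hochberg, Benjamini–Hochberg and Benjamini–Yekutieli rules. It rests on a new plank inequality for the order statistics of a Gaussian vector. The inequality also yields conditional confidence intervals of fixed length that do not use the correlation matrix. For step-up rules, these intervals and the uncorrected estimator are asymptotically minimax, even among procedures that know the correlations. Polyhedral intervals can be exponentially longer.

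## 1 Introduction

Studies that test many effects tend to emphasise the significant ones, whose estimates are biased by selection. For a single two-sided test, this bias has a familiar ceiling. Whatever the true effect, the bias in standard errors is at most about the critical value.

Dzemski, Okui and Wang (2025a, henceforth DOW) develop conditional inference after step-down and step-up tests. Besides conditioning on the exact set $\hat S$ of significant effects, they propose the event $\hat S\supseteq S$. It records that the effects in $S$ are significant and says nothing about the others. They use it to study five mutual funds selected from 371, and they observe that the size of a bias correction is hard to anticipate.

We ask whether the univariate ceiling survives under this event, and how high it is. Even its existence is not obvious. Conditioning on $\hat S=S$ can produce arbitrarily large bias, and the Gaussian estimates may have any means and any correlations.

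The ceiling exists, and two forces determine it. First, the biases of $k=|S|$ correlated tests can add up in a single estimate. Second, an event rare enough to cause that much bias also allows effects outside $S$ to become significant, which lowers the threshold of a stepwise rule. In the worst case, roughly $k^2$ effects become significant if $k\ll\sqrt m$, and all but roughly $m^2/k^2$ if $k\gg\sqrt m$. Theorem 1 turns this into a formula.

The formula also limits what bias correction can achieve. We show that, for step-up rules and some correlation matrices, no estimator has a smaller worst-case error than the uncorrected one, to first order. We also show that exact conditional coverage can be very costly. After Bonferroni selection with fixed $k\ge5$, the polyhedral interval can typically have length polynomial in $m$, although a valid interval of length $O(\sqrt{\log m})$ is always available.

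**Relation to the literature.** Conditional selective inference follows Lee et al. (2016) and Fithian, Sun and Taylor (2017). The case of one two-sided test is studied by Weinstein, Fithian and Benjamini (2013) and Dzemski, Okui and Wang (2025b). Kivaranovic and Leeb (2021) show that polyhedral intervals have infinite expected length when the truncation set is bounded on one side. Hoff and Tokdar (2025) prove this for every exact selective interval for the largest of several observations. Our truncation sets are unbounded on both sides, so these results do not apply.

Recent work on the winner's curse gives sharp bounds on the unconditional bias of a maximum (Viakhirev, Borodin and Mkrtchian, 2026) and short intervals with unconditional coverage (Andrews, Kitagawa and McCloskey, 2024; Shi and Barber, 2026). We know of no earlier bound on the conditional bias after multiple testing that is uniform over means and correlations.

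Our main tool comes from geometry. The acceptance region of a two-sided test is a *plank*, the region between two parallel hyperplanes. Bang (1951) proved that planks covering a ball have total width at least its diameter. Bakaev and Polyanskii (2026) viewed his argument as a volume-preserving map and found the largest volume that planks of given total width can cover. Their theorem implies our upper bound for the Bonferroni rule, and we use their map.

Stepwise rules require control of order statistics. Here the closest results are the strong polarization inequality of Martínez and Ortega-Moreno (2026) and its weighted form (Galicer, Ortega-Moreno and Pinasco, 2026; see also Ouimet and Greaves, 2026). For hyperplanes through the origin, these give one point whose ordered distances to the hyperplanes are large. We need a probability bound for arbitrary means that keeps the sharp constant on $S$. We obtain it by combining Bang's argument with weights chosen as in the factorisation theorem of Lozanovskii (1969).

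**Organisation of the paper.** Section 2 gives the setting, the bias formula and the new intervals. Section 3 discusses polyhedral inference and extensions. Section 4 establishes minimaxity. Section 5 concludes. All proofs are in the appendix.

## 2 Setup and main results

### 2.1 Effects and significance testing

We observe $X\sim N(\theta,\Omega)$ in $\mathbb R^m$, where $\Omega$ is a correlation matrix. Effects are therefore measured in standard errors. Write $\bar\Phi=1-\Phi$ and $z(p)=\Phi^{-1}(1-p/2)$. The letter $K$ denotes positive absolute constants that may change from line to line.

Let $|X|_{(1)}\ge\dots\ge|X|_{(m)}$ be the ordered absolute statistics. A rule has levels $0<\beta_1\le\dots\le\beta_m$ and critical values $c_j=z(\beta_j)$. Its number of rejections is

$$
R=\max\{r:|X|_{(j)}\ge c_j\text{ for all }j\le r\}\quad\text{(step-down)},
$$

$$
R=\max\{r:|X|_{(r)}\ge c_r\}\quad\text{(step-up)}.
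$$

In both cases $\hat S=\{h:|X_h|\ge c_R\}$. If no $r$ qualifies, then $R=0$ and $\hat S=\emptyset$.

The natural scale for the steps of a rule is the increasing sequence

$$
\kappa_j=\sqrt{\frac{jm}{m-j+1}},\qquad \kappa_1=1,\quad\kappa_m=m .
$$

**Assumption 1.** For all $i\le j$, we have $\beta_j\le j/(4m)$ and $\beta_j/\beta_i\le2\kappa_j^2/\kappa_i^2$.

We maintain this assumption throughout. At any nominal level $\beta\le1/4$, it holds for the following rules:

- Bonferroni, with $\beta_j=\beta/m$, which is both step-down and step-up.
- Holm (step-down) and Hochberg (step-up), with $\beta_j=\beta/(m-j+1)$.
- Benjamini–Hochberg (BH, step-up), with $\beta_j=\beta j/m$.
- Benjamini–Yekutieli (BY, step-up), with $\beta_j=\beta j/(m\sum_{i\le m}1/i)$.

Fix a set $S$ of size $k$ and an effect $s\in S$. The selection event and the largest bias are

$$
\mathcal E=\{\hat S\supseteq S\},\qquad
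B=\sup_{\theta,\Omega}\big|\mathbb E[X_s-\theta_s\mid\mathcal E]\big| .
$$

The supremum is the same whether or not singular $\Omega$ are allowed.

### 2.2 Example with a common shock

Consider the Bonferroni rule with critical value $c$. Let $W$ be standard normal and

$$
X_h=W+(2h-k-1)c,\qquad h\in S=\{1,\dots,k\}.
$$

Each test accepts when $W$ lies in an interval of length $2c$, and these intervals are placed end to end. Hence $\mathcal E=\{|W|\ge kc\}$ almost surely. Given $\mathcal E$, every estimate in $S$ misses its target by at least $kc$. With $m=371$, $k=5$ and $\beta=0.1$, this is about 18 standard errors.

### 2.3 The largest bias

For $t\ge1$, let $r(t)=\max\{j:\kappa_j\le t\}$ and $c(t)=c_{r(t)}$. The relevant critical value is

$$
c_*=c(k),\qquad\text{used at step}\qquad r(k)=\Big\lfloor\frac{k^2(m+1)}{m+k^2}\Big\rfloor .
$$

**Theorem 1 (Largest bias).** *For every step-down or step-up rule and all $1\le k\le m$,*

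$$
\Big|\frac Bk-c_*\Big|\le K\,\frac{\log(2c_*)}{c_*}
\qquad\text{and}\qquad \frac Bk\ge\frac1K .
$$

Thus $B$ is always of order $kc_*$, and $B/k-c_*\to0$ whenever $c_*\to\infty$.

**Corollary 1 (Standard rules).** *Fix $\beta\le1/4$ and let $m\to\infty$. Then $B/k$ is asymptotically equivalent to the entry in the last column.*

| Rule | Range of $k$ | $B/k$ |
|---|---|---|
| Bonferroni | any | $\sqrt{2\log m}$ |
| Holm, Hochberg | $k=o(m)$ | $\sqrt{2\log\{m^2/(m+k^2)\}}$ |
| BH | $k^2=o(m)$ | $\sqrt{2\log(m/k^2)}$ |
| BH | $k^2/m\to\infty$ | $z(\beta)$ |
| BY | any | $\sqrt{2\log\{(1+m/k^2)\log m\}}$ |

The stepwise rules change behaviour at $k=\sqrt m$. Below this point, Holm selection can be as biased as Bonferroni selection. Above it, the largest bias after BH selection equals, to first order, that after unadjusted tests. The critical value $c_k$ at step $k$ shows neither change.

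### 2.4 A plank inequality for ordered statistics

The upper bound in Theorem 1 holds because $\mathcal E$ cannot be too unlikely.

**Theorem 2 (Ranked plank inequality).** *Let $c>0$ and let $p\ge0$ be an integer. Let $r_1,\dots,r_p\in\{1,\dots,m\}$ and $b_1,\dots,b_p\ge1$. For all $\theta$ and $\Omega$,*

$$
P\Big(\min_{h\in S}|X_h|\ge c\ \text{ and }\ |X|_{(r_l)}\ge b_l\text{ for all }l\le p\Big)
\ \ge\ 2\bar\Phi\Big(kc+5\sum_{l=1}^p\kappa_{r_l}b_l\Big).
$$

On the scale of normal quantiles, pushing $k$ *specified* statistics past $c$ costs at most $kc$. Pushing *some* $r$ statistics past $b$ costs only a multiple of $\kappa_rb$, and the two costs add. They are comparable when $\kappa_r\approx k$, which explains the step $r(k)$.

### 2.5 Conditional inference without the correlation matrix

Define, as a minimum over integers,

$$
\rho=\min_{p\ge0}\Big\{k\,c(2^p)+5\sum_{l=1}^p2^l\,c(2^{l-1})\Big\}.
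$$

This number depends only on $k$ and the critical values.

**Theorem 3 (Confidence set validity).** *We have $\rho\le k\{c_*+K\log(2c_*)/c_*\}$. For all $\theta$ and $\Omega$, we have $P(\mathcal E)\ge2\bar\Phi(\rho)$ and*

$$
P\big(|X_s-\theta_s|\ge x\mid\mathcal E\big)\le\frac{\bar\Phi(x)}{\bar\Phi(\rho)}\quad(x\ge0),
\qquad
\mathbb E\big[|X_s-\theta_s|\mid\mathcal E\big]\le\rho+\frac1\rho .
$$

*In particular, the interval*

$$
X_s\pm\sqrt{\rho^2+2\log(1/\alpha)}\tag{1}
$$

*covers $\theta_s$ with probability at least $1-\alpha$ conditional on $\mathcal E$.*

For the Bonferroni rule, $\rho=kc$, and the example in Section 2.2 attains the tail bound for every $x\ge\rho$.

Replacing $\alpha$ by $\alpha/k$ gives joint conditional coverage on $S$. Since $\rho\ge c_1$, a union bound also shows that the intervals (1) cover all $m$ effects unconditionally with probability at least $1-\alpha$. This last property persists when $k$ is chosen from the data.

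## 3 Discussion and extensions

### 3.1 Comparison with polyhedral inference

Let $Z^{(s)}=X-\Omega_{\bullet,s}X_s$, where $\Omega_{\bullet,s}$ is column $s$ of $\Omega$. Truncate $N(\vartheta,1)$ to the values $x$ for which $\mathcal E$ occurs at $\Omega_{\bullet,s}x+Z^{(s)}$. Let $F(\vartheta)$ be the resulting distribution function evaluated at $X_s$.

The function $F$ is decreasing, and $F(\theta_s)$ is uniform given $\mathcal E$ (Lee et al., 2016). The median-unbiased estimator of DOW solves $F(\vartheta)=1/2$. Their interval is $\{\vartheta:\alpha/2\le F(\vartheta)\le1-\alpha/2\}$.

**Theorem 4 (Worst case of polyhedral inference).** *Consider the Bonferroni rule at a fixed level, with critical value $c$. Let $k\ge5$, $m\to\infty$ and $L=\exp\{(k-4)^2c^2/8\}$. There are $\theta$ and positive definite $\Omega$ such that, conditional on $\mathcal E$:*

1. *the median-unbiased estimator misses $\theta_s$ by more than $L$ with probability tending to one;*
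2. *the polyhedral interval has length at least $2L$ with probability at least $1-\alpha-o(1)$.*

Here $L=m^{(1+o(1))(k-4)^2/4}$, whereas (1) has half-length $(1+o(1))k\sqrt{2\log m}$. In favourable cases the polyhedral interval is much shorter than (1). Splitting $\alpha$ between the two and intersecting them caps the length and retains conditional coverage.

### 3.2 Restricted correlations and other thresholds

Linear growth in $k$ requires strong dependence. Let $\lambda$ be the largest eigenvalue of the block $\Omega_{S,S}$. Lemma B.2 with $w=c_1\mathbf 1_S$ shows that the probability bounds of Theorem 3 also hold with $\rho$ replaced by $(\lambda kc_1^2+2kc_1)^{1/2}$.

Theorem 3 uses only a lower bound on $P(\mathcal E)$. Its bounds for the Holm rule therefore apply to every rule that rejects whenever Holm does. An example is the Romano–Wolf rule with exact Gaussian quantiles.

### 3.3 Other selection events

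The event $s\in\hat S$ is the case $k=1$, for which $B=c_1+o(1)$ as $m\to\infty$.

For the event $\hat S=S$ with $k<m$, there is no ceiling. Take $h\notin S$ with $X_h-\theta_h=X_s-\theta_s$, and let the other coordinates be independent. Insignificance of $h$ forces $X_s-\theta_s>-c_1-\theta_h$, which diverges as $\theta_h\to-\infty$. For one-sided tests there is no ceiling either, as letting $\theta_s\to-\infty$ shows.

## 4 Asymptotic optimality

A large bias would matter less if it could be estimated and removed. The next result shows that, in the worst case, it cannot.

**Theorem 5 (Minimaxity).** *Consider a sequence of problems with $k\to\infty$ in one of these cases:*

- *the rules are step-up and $c_*\to\infty$;*
- *the rule is BH at a fixed level and $k^2/m\to\infty$;*
- *the rule is Holm at a fixed level and $k^2\log m=o(m)$.*

*There are positive definite $\Omega$ and vectors $\theta^0$ for which the following statements hold, even for procedures that depend on $\Omega$.*

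1. *Every estimator $\hat\theta_s$ satisfies $\sup_\theta\mathbb E[|\hat\theta_s-\theta_s|\mid\mathcal E]\ge(1-o(1))B$.*
2. *Every interval with conditional coverage at least $1-\alpha$ for all $\theta$ has, under $\theta^0$, length at least $(2-o(1))B$ with conditional probability at least $1-2\alpha-o(1)$.*

In all three cases $\rho\sim B$. Hence $X_s$ attains the first bound, and (1) attains the second for fixed $\alpha<1/2$.

The proof arranges the acceptance regions so that they cover a large area apart from one tiny hole. Given $\mathcal E$, the data almost always fall in the hole. Their distribution then barely changes as $\theta_s$ moves over a range of length $2B$.

## 5 Conclusion

After two-sided multiple testing, the significance of $k$ given effects can bias one estimate by about $k$ critical values and no more. The critical value that matters is the one at step $mk^2/(m+k^2)$.

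These are worst-case results. Our lower bounds use nearly singular correlation matrices and very unlikely selection events. They describe what a uniform conditional guarantee must allow for, and typical biases can be far smaller. They also require exact Gaussianity, because a central limit theorem does not control such rare events.

Two cases remain open. When $c_*$ stays bounded, as for BH with $k$ of order $\sqrt m$, we generally determine only the order of $B$. For step-down rules other than Bonferroni, minimaxity is proved only for Holm in the range of Theorem 5.

## Appendix A: Proofs of the results in the main text

Assumption 1 gives $c_j\ge z(1/4)>1.15$. We use the Mills bound $\phi(x)/\bar\Phi(x)\le x+1/x$. Since $\bar\Phi(x)e^{x^2/2}$ decreases, we also have

$$
2\bar\Phi(x)\le e^{-x^2/2}\quad(x\ge0),\qquad z(p/\lambda)^2\le z(p)^2+2\log\lambda\quad(\lambda\ge1).\tag{A.1}
$$

Write $X_h=\ell_h(Y)$, where $\ell_h(y)=\theta_h+\langle u_h,y\rangle$, the $u_h$ are unit vectors and $Y$ is standard Gaussian. Define a norm on $\mathbb R^m$ by

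$$
\|a\|=\max_{\epsilon\in\{-1,1\}^m}\Big|\sum_h\epsilon_ha_hu_h\Big| .
$$

Averaging over signs and the triangle inequality give $(\sum_ha_h^2)^{1/2}\le\|a\|\le\sum_h|a_h|$.

Our constructions use singular $\Omega$, which is harmless. Replace $X$ by $\theta+\sqrt{1-\gamma}(X-\theta)+\sqrt\gamma\,Y'$, with $Y'$ an independent standard Gaussian vector, and let $\gamma\downarrow0$. The boundary of $\mathcal E$ lies in the hyperplanes $x_h=\pm c_j$, which have probability zero. Hence the indicator of $\mathcal E$ converges almost surely, and the conditional moments and exponential moments of $X_s-\theta_s$ converge. By Fubini's theorem and dominated convergence, each $F(\vartheta)$ also converges almost surely on $\mathcal E$.

### Proof of Theorem 2

Let $p=0$. Theorem 10 of Bakaev and Polyanskii (2026) states that finitely many planks cover no more volume of a Euclidean ball than one central plank of the same total width. The law of $Y$ is a mixture of uniform laws on centred balls. The planks $\{|\ell_h|<c\}$, $h\in S$, have total width $2kc$. Their union therefore has probability at most $1-2\bar\Phi(kc)$.

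Let $p\ge1$. Fix $l$ and write $r=r_l$, $n=\min(2r,m)$ and $i=n-r+1$. Checking the cases $n=2r$ and $n=m$ gives $n^2/i\le4\kappa_r^2$. Let $a^{(l)}$ be the vector from Lemma B.3 for this $n$ and $L=3\kappa_rb_l$. Put

$$
w=c\mathbf 1_S+\sum_la^{(l)} .
$$

On the event $G_w$ of Lemma B.2, we have $|X_h|\ge c$ for $h\in S$. Moreover, for every $J\subseteq\{1,\dots,n\}$ with $|J|=i$,

$$
\sum_{h\in J}X_h^2\ge\sum_{h\in J}a^{(l)}_h|X_h|\ge\tfrac12\|a^{(l)}\mathbf 1_J\|^2\ge\frac{L^2i^2}{2n^2}\ge i\,b_l^2 .
$$

Thus fewer than $i$ of the first $n$ statistics have modulus below $b_l$. It follows that $|X|_{(r)}\ge b_l$.

Let $\Lambda=\sum_l\kappa_{r_l}b_l$ and $D=kc+3\Lambda$. Then $\|w\|\le D$. The vector $a^{(l)}$ has at most $2r_l\le2\Lambda^2$ nonzero entries, so Cauchy–Schwarz gives $\sum_hw_h\le2\Lambda D$. By Lemma B.2 and (A.1),

$$
P(G_w)\ge e^{-D^2/2-2\Lambda D}\ge e^{-(D+2\Lambda)^2/2}\ge2\bar\Phi(kc+5\Lambda).\qquad\blacksquare
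$$

### Proof of Theorem 3

Suppose that $\min_{h\in S}|X_h|\ge c(2^p)$ and that $|X|_{(r(2^l))}\ge c(2^{l-1})$ for $l=1,\dots,p$. We claim that $R\ge r(2^p)$.

For $p=0$ this holds because $r(1)=1$. Otherwise each $j\le r(2^p)$ lies in $[r(2^{l-1}),r(2^l)]$ for some $l$. Then $|X|_{(j)}\ge c(2^{l-1})\ge c_j$, which proves the claim.

Hence $c_R\le c(2^p)$ and $\mathcal E$ occurs. Since $\kappa_{r(2^l)}\le2^l$, Theorem 2 gives $P(\mathcal E)\ge2\bar\Phi(\rho)$.

Dividing $P(|X_s-\theta_s|\ge x)=2\bar\Phi(x)$ by $P(\mathcal E)$ gives the tail bound. Integrating $\min\{1,\bar\Phi(x)/\bar\Phi(\rho)\}$ gives $\phi(\rho)/\bar\Phi(\rho)\le\rho+1/\rho$. The coverage of (1) follows from (A.1).

It remains to bound $\rho$. Lemma B.1 gives $c(2^{l-1})\le K\sqrt{p-l+1}\,c(2^p)$, so for every $p$

$$
\rho\le\{k+K(2^p-1)\}\,c(2^p).\tag{A.2}
$$

Take the largest $p$ with $2^p\le\max(1,k/c_*^2)$. Then $2^p-1\le k/c_*^2$ and $1\le k/2^p\le2c_*^2$. Lemma B.1 gives $c(2^p)\le c_*+4\log(6c_*^2)/c_*$. Substituting in (A.2) completes the proof. $\blacksquare$

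### Proof of Theorem 1

The upper bound follows from Theorem 3 and $\rho\ge c_1\ge c_*$. We prove the lower bounds in two steps.

*Step 1: the effects outside $S$.* Let $R^\infty$ be the number of rejections when $|X_h|$ is replaced by $\infty$ for all $h\in S$. Let $T=c_{R^\infty}$, which depends only on the statistics outside $S$. Since $R\le R^\infty$,

$$
\mathcal E\subseteq\Big\{\min_{h\in S}|X_h|\ge T\Big\}.\tag{A.3}
$$

For step-up rules the two events are equal, because on the right-hand event at least $R^\infty$ statistics have modulus at least $T$.

Give the statistics outside $S$ the law from Lemma B.4 with $t=Akc_*$, and put $d=c(Akc_*)$. Theorem 3 gives $P(\mathcal E)\ge e^{-Kk^2c_*^2}$. We can therefore fix an absolute constant $A\ge1$ such that

$$
P(T<d)\le e^{-4k^2c_*^2}\,P(\mathcal E)\tag{A.4}
$$

for every Gaussian choice of the statistics in $S$. Lemma B.1 and $d>1$ give

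$$
0\le c_*-d\le K\frac{\log(2c_*)}{c_*},\qquad d\ge\frac{c_*}K,\qquad c_1-d\le K\frac{\log(2kd)}d .\tag{A.5}
$$

*Step 2: the effects in $S$.* Take $S=\{1,\dots,k\}$ and $X_h=W+(2h-k-1)d$, where $W\sim N(\mu,1)$ is independent of the other statistics. Put $C=kd$.

When $\mu=0$, the law of $W$ given $\mathcal E$ is symmetric. By (A.3) and (A.4), it puts mass at least $1-e^{-4C^2}$ on $|W|\ge C$. For $\mu>0$, exponential tilting gives

$$
\mathbb E_\mu[W\mid\mathcal E]
=\frac{\mathbb E_0[\,|W|\tanh(\mu|W|)\cosh(\mu W)\mid\mathcal E\,]}{\mathbb E_0[\cosh(\mu W)\mid\mathcal E]}
\ge\mathbb E_0[\,|W|\tanh(\mu|W|)\mid\mathcal E\,].
$$

The inequality holds because increasing functions of $|W|$ are positively correlated. Since $X_s-\theta_s=W-\mu$,

$$
B\ge(1-e^{-4C^2})\,C\tanh(\mu C)-\mu .
$$

Taking $\mu=1/(2C)$ and using $C>1.15$ gives $B\ge C/20\ge k/20$. Taking $\mu=\log(2C)/C$ gives $\tanh(\mu C)\ge1-1/(2C^2)$, and hence

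$$
B\ge C-K\log(2C)/C.\tag{A.6}
$$

Dividing by $k$ and using (A.5) completes the proof. $\blacksquare$

### Proof of Corollary 1

Up to constant factors, $r(k)/m$ equals $k^2/(m+k^2)$ and $m-r(k)+1$ equals $m^2/(m+k^2)$. All rows except the fourth now follow from Theorem 1 and $z(p)\sim\sqrt{2\log(1/p)}$ as $p\to0$.

For the fourth row, choose $p$ with $\sqrt m\ll2^p\ll k$. Then $r(2^p)/m\to1$, so (A.2) gives $\rho\le(1+o(1))kz(\beta)$. The matching lower bound follows from (A.6) and $d\ge z(\beta)$. $\blacksquare$

### Proof of Theorem 4

Put $C=(k-4)c$, $\tau=e^{-C^2/7}$ and $\delta=\tau^2$. Let $U$ and $W$ be independent standard normals, and let $V=\tau U+\sqrt{1-\tau^2}\,W$. Let $n$ be the largest even integer at most $k-3$.

We use the slits of Lemma B.5 with $x=d=c$. Let $S\setminus\{s\}$ contain an $n$-slit on $W$ and a $2$-slit on $V$. Set $X_s$, and any remaining statistic in $S$, equal to $c+1+U$. Take the statistics outside $S$ independent of $(U,W)$.

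Let $H=\{|W|\le\delta,\ |V|\le\delta\}$. This parallelogram has area $4\tau^3$ and lies in $\{|U|\le2\tau\}$. Hence $H\subseteq\mathcal E$ and $P(H)\ge\tau^3/K$. By Lemma B.5, on $\mathcal E\setminus H$ either $|W|\ge C$ or $|U|\ge1/\tau$. Both events have probability $o(\tau^3)$, so $P(H\mid\mathcal E)\to1$.

Conditioning on $Z^{(s)}$ fixes $W$. On $H$, the truncation set for $U$ consists of an interval $I\subseteq[-2\tau,2\tau]$ of length $2\tau$ and a subset of $\{|u|\ge1/\tau\}$, up to a null set.

Under the trial value $\theta_s+\mu$, the density of $U$ is proportional to $e^{\mu u-u^2/2}$. Note that $L\tau\to0$. Uniformly in $|\mu|\le L$, this function is $1+o(1)$ on $I$, and its integral over $|u|\ge1/\tau$ is $o(\tau)$. Therefore

$$
F(\theta_s\pm L)=F(\theta_s)+o(1)\qquad\text{uniformly on }H .
$$

Given $\mathcal E$, the variable $F(\theta_s)$ is uniform. The two values $F(\theta_s\pm L)$ thus lie strictly on the same side of $1/2$ with probability tending to one. Both lie in $(\alpha/2,1-\alpha/2)$ with probability tending to $1-\alpha$. The claims follow because $F$ is monotone. $\blacksquare$

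### Proof of Theorem 5

Keep $d$, $T$ and the statistics outside $S$ from Step 1 of the proof of Theorem 1. In all three cases $kd\sim B$. Fix $\varepsilon\in(0,1/10)$ and put

$$
t=(1-3\varepsilon)kd,\qquad\delta=\varepsilon^2/(kd).
$$

All statements below hold far enough along the sequence. We construct $(\theta^0,\Omega)$ such that $U=X_s-\theta^0_s$ satisfies

$$
\mathbb E\big[e^{t|U|}\mid\mathcal E\big]\le1+K\varepsilon.\tag{A.7}
$$

*Step 1: a level that $T$ rarely undercuts by much.* We choose $x\in[d,c_1]$ and $q\in(0,1]$ such that $\Delta=x+\delta-T$ satisfies

$$
q\ge e^{-(c_1-d)/\delta},\qquad P(\Delta\ge u\delta,\ T\ge d)\le q\,e^{2-u}\quad(u\ge0).\tag{A.8}
$$

For a step-up rule, let $x$ maximise $P(T\le y)e^{-y/\delta}$ over $y\ge d$, and let $q=P(T\le x)$. Comparison with $y=c_1$ gives the first inequality. Comparison with $y=x-(u-1)\delta$ gives the second, the event being empty if this $y$ is below $d$.

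For the Holm rule, take $x=c_1$ and $q=1$. Since $(Akc_*)^2=o(m)$, Lemma B.4 uses independent standard normals, so (B.2) holds. On $T\ge d$ we have $R^\infty\le(Akc_*)^2\le m/2$. Then (A.1) gives $c_1-T\le4R^\infty/(mc_1)$. For $u\ge2$, the event in (A.8) therefore implies

$$
R^\infty\ge(u-1)\frac{\varepsilon^2m}{4k}\ge6k(u-1).
$$

By (B.2), this has probability at most $e^{3k(2-u)}\le e^{2-u}$. For $u<2$ there is nothing to prove.

*Step 2: the construction.* Let $n_2=2\lceil\varepsilon k\rceil$, and let $n_1$ be the largest even integer at most $k-1-n_2$. Put $C=n_1d$ and $\tau=n_2/(4n_1)\in[\varepsilon/2,\varepsilon]$.

Let $U$ and $W$ be independent standard normals, independent of the statistics outside $S$. Let $V=\tau U+\sqrt{1-\tau^2}\,W$. Let $S\setminus\{s\}$ contain an $n_1$-slit on $W$ and an $n_2$-slit on $V$, as in Lemma B.5. Set $X_s$, and any remaining statistic in $S$, equal to $c_1+1+U$.

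The parallelogram $\{|W|\le\delta,\ |V|\le\delta\}$ has area $4\delta^2/\tau$ and lies in $[-1,1]^2$. On it, every statistic in $S$ has modulus at least $x$. For Holm this implies $\mathcal E$. For a step-up rule it implies $\mathcal E$ when $T\le x$. In both cases

$$
P(\mathcal E)\ge q\,\frac{4\delta^2}{2\pi e\tau}\ge e^{-o(k^2d^2)},\tag{A.9}
$$

where the second inequality uses (A.5) and (A.8).

*Step 3: proof of (A.7).* On $T\ge d$, (A.5) gives $\Delta\le n_2d/2$. If in addition $|W|\le\Delta$ and $|V|\ge n_2d$, then $|U|\ge n_2d/(2\tau)=2C$. By (A.3) and Lemma B.5, $\mathcal E$ is therefore covered, almost surely, by the four events

$$
\{T<d\},\quad\{|W|\ge C\},\quad\{|U|\ge2C\},\quad H=\{T\ge d,\ |W|\le\Delta,\ |V|\le\Delta\}.
$$

The first two are independent of $U$ and have probability at most $e^{-C^2/2}$. For the third,

$$
\mathbb E\big[e^{t|U|};|U|\ge2C\big]=2e^{t^2/2}\bar\Phi(2C-t),\qquad 2C-t\ge C .
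$$

The integral of $e^{t|U|}$ over these three events is thus at most $5e^{(t^2-C^2)/2}$. Since $C^2-t^2\ge\varepsilon k^2d^2$, this is $o(P(\mathcal E))$ by (A.9).

Given $T$, the event $H$ has probability at most $4\Delta^2/(2\pi\tau)$ and is empty if $\Delta<0$. On $H$ we have $t|U|\le2t\Delta/\tau\le4\varepsilon\Delta/\delta$. The function $u^2(e^{4\varepsilon u}-1)$ increases from zero on $[0,\infty)$. Hence (A.8) and (A.9) give

$$
\frac{\mathbb E[e^{t|U|}-1;H]}{P(\mathcal E)}\le e^3\int_0^\infty u^2(e^{4\varepsilon u}-1)e^{-u}\,du=2e^3\{(1-4\varepsilon)^{-3}-1\}.
$$

This proves (A.7). Perturb $\Omega$ to be positive definite while keeping (A.7).

*Step 4: indistinguishable effect sizes.* Let $Q_\mu$ be the law of $X$ given $\mathcal E$ under the mean $\theta^0+\mu\Omega_{\bullet,s}$. Its density with respect to $Q_0$ is $e^{\mu U}/\mathbb E_{Q_0}e^{\mu U}$. For $|\mu|\le t$, each $Q_\mu$ is therefore at least the measure $\nu$ defined by

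$$
d\nu=(1+K\varepsilon)^{-1}e^{-t|U|}\,dQ_0 .
$$

By Jensen's inequality, $\nu$ has mass at least $(1+K\varepsilon)^{-2}$.

The targets under $Q_t$ and $Q_{-t}$ differ by $2t$. The two risks of any estimator thus sum to at least $2t(1+K\varepsilon)^{-2}$. A valid interval misses each target on a set of $\nu$-measure at most $\alpha$. It therefore contains both with $Q_0$-probability at least $(1+K\varepsilon)^{-2}-2\alpha$. Letting $\varepsilon\to0$ slowly along the sequence proves both claims. $\blacksquare$

## Appendix B: Technical lemmas

**Lemma B.1 (Slow variation).** *For $1\le t\le t'$, we have $0\le c(t)^2-c(t')^2\le4\log(3t'/t)$.*

*Proof.* If $r(t)=m$, then $c(t)=c(t')$. Otherwise $t<\kappa_{r(t)+1}\le2\kappa_{r(t)}$. Assumption 1 then gives $\beta_{r(t')}/\beta_{r(t)}\le8(t'/t)^2$, and (A.1) applies. $\blacksquare$

The map in the next proof is that of Bang (1951), in the form used by Bakaev and Polyanskii (2026). We extract from it an inequality for groups of statistics.

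**Lemma B.2 (Bang's map).** *For $w\in[0,\infty)^m$, let $G_w$ be the event that $|X_h|\ge w_h$ for all $h$ and that*

$$
\sum_ha_h|X_h|\ge\tfrac12\|a\|^2\qquad\text{whenever }0\le a\le w\text{ coordinatewise}.
$$

*Then $P(G_w)\ge\exp(-\|w\|^2/2-\sum_hw_h)$.*

*Proof.* For each $y$, maximise the convex function

$$
\Psi_y(g)=\sum_hg_h\ell_h(y)+\frac12\Big|\sum_hg_hu_h\Big|^2
$$

over the box $\prod_h[-w_h,w_h]$. The maximum is attained at a vertex $g_h=\epsilon_hw_h$, and we break ties by a fixed ordering. Put $v(y)=\sum_hg_hu_h$ and $x=y+v(y)$.

For $0\le a\le w$, the point with coordinates $g_h-2\epsilon_ha_h$ lies in the box. Comparing the values of $\Psi_y$ at the two points gives

$$
\sum_ha_h\epsilon_h\ell_h(x)\ge\Big|\sum_ha_h\epsilon_hu_h\Big|^2.\tag{B.1}
$$

Taking $a=w_h\mathbf 1_{\{h\}}$ yields $\epsilon_h\ell_h(x)\ge w_h$ whenever $w_h>0$.

Now let $\eta$ be any sign vector. Let $v_+$ and $v_-$ be the sums of $a_h\epsilon_hu_h$ over $\{h:\eta_h=\epsilon_h\}$ and over its complement. Applying (B.1) to each part gives

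$$
\Big|\sum_h\eta_ha_hu_h\Big|^2=|v_+-v_-|^2\le2|v_+|^2+2|v_-|^2\le2\sum_ha_h|\ell_h(x)| .
$$

Hence $G_w$ occurs when $Y=x$.

The map $y\mapsto x$ is a translation on each of finitely many measurable pieces. It is injective, because the signs of the $\ell_h(x)$ determine $v(y)$. Changing variables on each piece and applying Jensen's inequality gives

$$
P(G_w)\ge\mathbb E\exp\big(-\langle Y,v(Y)\rangle-|v(Y)|^2/2\big)
\ge\exp\Big(-\sum_hw_h\,\mathbb E|\langle Y,u_h\rangle|-\|w\|^2/2\Big).
$$

Finally, $\mathbb E|\langle Y,u_h\rangle|\le1$. $\blacksquare$

**Lemma B.3 (Balanced weights).** *Let $n\le m$ and $L>0$. There is $a\ge0$, supported on $\{1,\dots,n\}$, such that $\|a\|=L$ and $\|a\mathbf 1_J\|\ge L|J|/n$ for all $J\subseteq\{1,\dots,n\}$.*

*Proof.* Maximise $\prod_{h\le n}a_h$ over the compact set of nonnegative vectors with this support and norm at most $L$. A maximiser has positive entries on $\{1,\dots,n\}$ and norm $L$. For $\eta>0$, the vector $(a+\eta a\mathbf 1_J)/(1+\eta\|a\mathbf 1_J\|/L)$ is feasible. Hence

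$$
(1+\eta)^{|J|}\le(1+\eta\|a\mathbf 1_J\|/L)^n .
$$

Take logarithms, divide by $\eta$ and let $\eta\downarrow0$. $\blacksquare$

**Lemma B.4 (Keeping the threshold high).** *Let $R^\infty$ be as in the proof of Theorem 1. For each $t\ge1$, there is a Gaussian law with unit variances for the statistics outside $S$ under which*

$$
P\big(R^\infty>r(t)\big)\le\exp(3k^2-t^2/100).
$$

*Proof.* We may assume that $r(t)<m$. Put $r=r(t)+1$ and $i=m-r+1$, so that $t^2<rm/i\le m^2$. If $k>m/2$, the bound exceeds one. Let $k\le m/2$.

*Case $i\ge m/16$.* Take independent standard normals. If $R^\infty=j$, then at least $j-k$ of them have modulus at least $c_j$. Their number $N_j$ is binomial with mean at most $j/4$. Hence

$$
P(R^\infty=j)\le4^{k-j}\,\mathbb E\,4^{N_j}\le4^{k-j}e^{3j/4}.
$$

Summing the geometric series gives

$$
P(R^\infty\ge y)\le e^{3k-y/2}\qquad(y\ge0).\tag{B.2}
$$

The claim follows because $r>t^2/16$.

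*Case $i<m/16$.* Put $b=\lfloor m/(4i)\rfloor$, so that $b\ge4$ and $b\ge m/(5i)$. Form $2i$ groups of size $b$ outside $S$, and let any remaining statistics be independent standard normals. Group $l$ consists of $W_l+2a-b-1$ for $a=1,\dots,b$, where the $W_l$ are independent standard normals.

If $|W_l|\le b$, some member of group $l$ has modulus at most $1<c_m$. The event $R^\infty\ge r$ allows at most $i-1$ such statistics. It therefore requires $|W_l|>b$ for at least $i$ groups. This has probability at most

$$
4^ie^{-ib^2/2}\le e^{-ib^2/4}\le e^{-m^2/(100i)}\le e^{-t^2/100}.\qquad\blacksquare
$$

**Lemma B.5 (Slits).** *Let $x\ge d>0$ and $\delta>0$, let $n\ge2$ be even, and let $V$ be standard normal. Call the $n$ statistics*

$$
V\pm(x+\delta+2ad),\qquad a=0,\dots,n/2-1,
$$

*an $n$-slit on $V$. If $|V|\le\delta$, they all have modulus at least $x$. If they all have modulus at least $T\ge d$, then almost surely $|V|\le x+\delta-T$ or $|V|\ge nd$.*

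*Proof.* The first claim is immediate. In the second, $|V|$ avoids the open intervals of radius $T$ around the points $x+\delta+2ad$. Apart from finitely many fixed points, these intervals cover

$$
\big(x+\delta-T,\ x+\delta+(n-2)d+T\big).
$$

The right endpoint is at least $nd$. $\blacksquare$
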